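# A Sharp Dimension Threshold for Semiparametric Cross-Validation Selection in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

Outline:

1. Motivation
2. Model Estimation and Selection
3. Example of Implementation
4. Discussion

## 1. Motivation

**Example 1.1 (Semiparametric Selection):** Gao's notes [G] consider

$$Y_t=U_t^\tau\beta+\phi(V_t)+e_t, \tag{1.1}$$

with $U_t$ independent of $V_t$. A subset $A$ of the linear regressors and a subset $D$ of the nonparametric regressors are chosen by Monte Carlo cross-validation (MCCV), each fit using $T_c$ of the $T$ observations.

Theorem 2.1 of [G] gives consistency in fixed dimension. Its proof rests on a smoothing error of order $T_c^{-4/(4+|D|)}$, which no longer tends to zero when $|D|$ is comparable with $\log T_c$.

**Example 1.2 (Nonparametric Selection):** In Table 3.2 of [G], leave-one-out kernel cross-validation (CV1) drops one of two linear regressors in about 95% of the runs. Fixed-dimension theory says that CV1 is consistent under regularity conditions [CT, YT], so it does not describe failures of this kind.

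**Question:**

- How far can the number $d$ of relevant nonparametric regressors grow before MCCV stops being consistent?
- Does CV1 meet a similar barrier, even when all the regressors act linearly?

We take independent standard normal data, the Gaussian kernel, and the simplest regression function, $\phi(v)=\gamma^\tau v$. Let $r$ be the limiting ratio of the smallest nonzero $\gamma_j^2$ to the average nonzero $\gamma_j^2$.

**Answer:**

- Suppose that $(\log T_c)/d\to\alpha\in(0,\infty)$, that $|\beta|\ge|\gamma|$, and that the growth conditions of Section 2 hold. There is an explicit constant $\alpha_*(r)$ such that MCCV finds the true model with probability tending to **one** if $\alpha>\alpha_*(r)$, and tending to **zero** if $\alpha<\alpha_*(r)$.
- This constant is positive for every $r<1$ and does not depend on the error variance.
- For CV1 we find the limit of the minimized criterion. It shows that a sample exponential in $d$ is still necessary if a fixed fraction of the nonzero $\gamma_j^2$ are at most $r<1/2$ times their average.

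**Earlier work:**

- Leaving out most of the data for consistent linear selection is due to Shao [S]. For semiparametric versions in fixed dimension, see [G] and [GT]; for a penalized alternative, see [DGT].
- Comminges and Dalalyan [CD] show that no method can select uniformly over their smoothness classes unless $d=O(\log T)$. That is a worst-case bound. It does not apply to a linear $\phi$, and it does not give the constant for a particular criterion.
- Kernel sums with exponentially many terms behave like a random energy model. Biroli and Mézard [BM] develop this for density estimation.
- The closest work is by Zavatone-Veth and Pehlevan [ZP], building on [LM]. For spherical data they argue that kernel regression shrinks the signal at a fixed test point. They identify one transition at which an observation's own weight dominates, and another at which a few neighbours dominate. They leave the mean squared error as a conjecture and do not consider selection.

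We use both of these transitions, and the truncation of kernel sums that is standard for such models [BBM]. Our contribution is the selection theory. It requires comparing all subsets and bandwidths to accuracy $o(1/d)$, since one regressor changes the criterion by only order $1/d$.

## 2. Model Estimation and Selection

We work with

$$Y_t=U_t^\tau\beta+V_t^\tau\gamma+e_t,\qquad t=1,\dots,T. \tag{2.1}$$

The notation is as follows:

- $|\cdot|$ is the Euclidean norm of a vector or the size of a set;
- $A_*$ and $D_*$ are the supports of $\beta$ and $\gamma$, and $d=|D_*|$;
- $m=T_c$, $L=\log m$, $T_v=T-m$ and $k=|D|$;
- a bandwidth $h$ is also described by $\lambda=1/(2h^2)$ or by $\rho=1/(1+h^2)$.

The assumptions are as follows:

- **(A1)** $U_t\sim N(0,I_p)$, $V_t\sim N(0,I_q)$ and $e_t\sim N(0,\sigma^2)$ are independent of each other and over $t$. The quantities $p$, $\beta\ne0$ and $\sigma>0$ are fixed.
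- **(A2)** $\gamma$ may depend on $T$ and is scaled so that $|\gamma|=1$. Also, $L/d\to\alpha\in(0,\infty)$ and $d\min_{j\in D_*}\gamma_j^2\to r\in[0,1]$.
- **(A3)** $q=T^{o(1)}$. For some $c_0>0$, we have $T^{c_0}\le m\le T^{1-c_0}$, and the number $n$ of splits satisfies $T^{c_0}\le n\le T^{1/c_0}$.

Condition (A3) covers the choices $T_c=[T^{3/4}]$ and $n=T$ made in [G].

Draw $n$ validation sets $S$ of size $T_v$, independently and uniformly. For each one, put

$$W(t,s)=\frac{\exp(-\lambda|V_{tD}-V_{sD}|^2)}{\sum_{l\in S^c}\exp(-\lambda|V_{tD}-V_{lD}|^2)},\qquad \widetilde Y_t=Y_t-\sum_{s\in S^c}W(t,s)Y_s .$$

The denominator printed in [G] runs over all $T$ observations. We normalize over $S^c$, so that the weights sum to one.

Let $\bar U_A$ be the mean of $U_{sA}$ over $S^c$. Let $\widehat\beta_A$ be the least squares coefficient of $\widetilde Y_s$ on $U_{sA}-\bar U_A$ over $S^c$. The criterion of [G] is

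$$\mathrm{MCCV}(A,D;h)=\frac1{nT_v}\sum_S\sum_{t\in S}\big\{\widetilde Y_t-(U_{tA}-\bar U_A)^\tau\widehat\beta_A\big\}^2 .$$

Let $(\widehat A,\widehat D,\widehat h)$ minimize it over all nonempty $A$ and $D$ and all $h\in[1/m,m]$.

Define

$$J(\rho)=\frac{\rho-\log(1-\rho)}2,\qquad g(\rho)=2\rho-\rho^2,\qquad G(a)=g(J^{-1}(a)),\qquad \theta(a)=\frac{aG'(a)}{G(a)} .$$

With $\rho_\alpha=J^{-1}(\alpha)$, this gives

$$\theta(\alpha)=\frac{4\alpha(1-\rho_\alpha)^2}{\rho_\alpha(2-\rho_\alpha)^2}. \tag{2.2}$$

By Lemma A.4, $\theta$ decreases strictly from 1 to 0. Put $\alpha_*(r)=\theta^{-1}(r)$, with $\alpha_*(1)=0$ and $\alpha_*(0)=\infty$.

**THEOREM 2.1.** *Assume (A1)–(A3) and $|\beta|>1-\rho_\alpha$. The last condition holds whenever $|\beta|\ge1$.*

(i) *If $\alpha>\alpha_*(r)$, then*

$$P(\widehat A=A_*,\ \widehat D=D_*)\to1\quad\text{and}\quad\widehat h^2\to_p(1-\rho_\alpha)/\rho_\alpha .$$

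(ii) *If $\alpha<\alpha_*(r)$, then $P(\widehat D=D_*)\to0$.*

**Remark 2.1:** The mechanism differs from the usual balance between bias and variance.

- The smoother reproduces only a fraction $\rho$ of the signal, which favours a small bandwidth.
- Once $kJ(\rho)$ passes $L$, each construction point puts nearly all its weight on itself. Then $\widetilde Y_s$ and $\widehat\beta_A$ collapse to zero.
- The best reduction in the criterion from using $D$ is therefore about $|\gamma_D|^2G(L/k)$.
- Near $D_*$, adding regressor $j$ multiplies the first factor by about $1+\gamma_j^2$ and the second by about $1-\theta(\alpha)/d$.

CV1 has no self-weight, estimates no $\beta$ and uses the whole sample, so one might hope that it avoids the barrier. Consider

$$Y_t=V_t^\tau\gamma+e_t, \tag{2.3}$$

with $V_t,e_t$ as in (A1) and $|\gamma|=1$. This covers the case in which $U_t^\tau\beta$ is known and subtracted. It also covers the case in which $U_t$ is absorbed into $V_t$, as in Example 1.2.

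Let $\mathrm{CV1}(D;h)$ be the mean squared leave-one-out error of the Gaussian kernel smoother of $Y_t$ on $V_{tD}$, for $h\in[1/T,T]$. Define

$$I(\rho)=\frac{\rho^2-\rho-\log(1-\rho)}2,\qquad G_1(a)=g(I^{-1}(a)),\qquad\theta_1(a)=\frac{aG_1'(a)}{G_1(a)} .$$

The function $I$ is strictly increasing, and $I(\rho)\sim3\rho^2/4$ at zero. Hence $\theta_1(0+)=1/2$.

**THEOREM 2.2.** *Consider model (2.3).*

(i) *For any nonrandom sequence of sets $D$ with $(\log T)/|D|\to a\in(0,\infty)$,*

$$\min_h\mathrm{CV1}(D;h)=\sigma^2+1-|\gamma_D|^2G_1(a)+o_p(1).$$

(ii) *Suppose that $(\log T)/d\to\alpha\in(0,\infty)$. Suppose also that a fixed positive fraction of the $j\in D_*$ satisfy $d\gamma_j^2\le r$, where $r<\theta_1(\alpha)$. Then the probability that CV1 selects $D_*$ tends to zero.*

## 3. Example of Implementation

**EXAMPLE 3.1.** Let half of the relevant regressors have $\gamma_j^2=r/d$ and the other half have $\gamma_j^2=(2-r)/d$. In model (2.1), take $|\beta|\ge1$. For $r<1/2$, let $\alpha_1(r)$ be the smallest root of $\theta_1(a)=r$. The entries below are rounded evaluations of the formulas; no simulation is involved.

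**Table 3.1.** Critical exponents

| $r$ | MCCV threshold $\alpha_*(r)$ | Factor in $T_c$ per regressor, $e^{\alpha_*(r)}$ | CV1 lower bound $\alpha_1(r)$ |
|---|---|---|---|
| 1 | 0 | 1 | – |
| 0.9 | 0.13 | 1.1 | – |
| 0.5 | 0.64 | 1.9 | – |
| 0.25 | 1.02 | 2.8 | 0.31 |
| 0.1 | 1.41 | 4.1 | 0.76 |

**Remark 3.1:**

- With equal coefficients, MCCV is consistent for every $\alpha>0$. This holds although the fitted smoother is inconsistent, with limiting squared error $(1-\rho_\alpha)^2$.
- Any fixed imbalance makes the threshold positive. As $r\to0$, (2.2) gives $\alpha_*(r)\sim\frac14\log(1/r)$.
- The selection problem itself is easy. Thresholded least squares recovers $D_*$ once $T\gg q+d\log q$, so the exponential cost comes from the kernel criteria.

## 4. Discussion

- Independent data are a special case of the mixing series in [G]. Theorem 2.1(ii) therefore limits every extension of that theory to growing dimension whose scope includes (2.1). It applies even when $q=d$, where the nonlinearity condition that [G] imposes on irrelevant regressors is empty.
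- Theorem 2.1(i) shows that this limit is exact for (2.1). We make no positive claim for nonlinear $\phi$ or serially dependent data, and we do not treat the boundary $\alpha=\alpha_*(r)$.
- Theorem 2.2(ii) is a necessary condition only. It gives a regime in which CV1 provably drops linear regressors, but it does not account for the particular frequencies reported in [G].

## Appendix

The constants $c,C>0$ may change from line to line. Call an event *very likely* if its probability is at least $1-\exp(-m^c)$ for large $m$. Write $X=O_*(a)$ if $|X|\le m^\varepsilon a$ is very likely for every $\varepsilon>0$.

Besides Bernstein's inequality, we use two standard bounds.

- For standard normal $Z$, a square matrix $M$ and $t\ge1$, the Hanson–Wright inequality [RV] gives
$$P(|Z^\tau MZ-\operatorname{tr}M|>t\|M\|_F)\le2e^{-ct}. \tag{A.1}$$
- A U-statistic of order $m$ in $T$ independent observations, with kernel bounded by $b$, deviates from its mean by more than $t$ with probability at most $2\exp\{-\lfloor T/m\rfloor t^2/(2b^2)\}$ [H].

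**Uniformity.** Under (A3) there are $\exp(m^{o(1)})$ choices of split, subsets and time index. Very likely bounds therefore hold for all of them at once. In particular, all data vectors have norm $O_*(1)$, and the construction covariance matrices of $U$ equal $I_p+O_*(m^{-1/2})$.

Moreover, $\sum_s|\partial W(t,s)/\partial\lambda|\le2\max_s|V_{tD}-V_{sD}|^2=O_*(1)$. Thus MCCV is Lipschitz in $\lambda$ with constant $O_*(1)$, as are the deterministic functions in Lemma A.2(b). It suffices to work on a grid in $\lambda$ of mesh $m^{-3}$, and hence to prove very likely bounds at each fixed bandwidth.

**Tilting.** For $x\in\mathbb R^k$ and $X\sim N(0,I_k)$, let $z=e^{-\lambda|x-X|^2}$. Then

$$\mu(x):=Ez=(1-\rho)^{k/2}e^{-\rho|x|^2/2}=\exp\{-kJ(\rho)-\rho(|x|^2-k)/2\}. \tag{A.2}$$

Under the law $Q_x$ with density $z/\mu(x)$, we have $X\sim N(\rho x,(1-\rho)I_k)$. Define

$$\kappa_k(\rho)=E\{1+m\mu(X)\}^{-1},$$

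which increases with $\rho$.

Fix $\delta\in(0,1)$, to be chosen later. Take $\nu\in(0,1)$ with $(e^{1+4/\delta}\nu)^{\delta/2}\le e^{-2}$, and put $\eta=\nu/4$. Call

- $(k,\rho)$ *regular* if $k\ge\delta L$ and $kJ(\rho)\le(1+\eta)L$;
- $x$ *typical* if $\big||x|^2-k\big|\le\eta k$;
- two points *close* if their squared distance is at most $\nu k$.

Chernoff's bound gives $P(|N(w,sI_k)|^2\le\nu k)\le(e\nu/s)^{k/2}$ for every $w$. Regular pairs have $1-\rho\ge e^{-4/\delta}$. For such pairs, therefore,

$$P(X\text{ is close to }x)\le m^{-2},\qquad Q_x(X\text{ is close to }x)\le m^{-2}. \tag{A.3}$$

Also, $X$ is atypical with probability at most $2e^{-k\eta^2/8}\le m^{-c}$.

**LEMMA A.1.** *Let $(k,\rho)$ be regular and let $x$ be typical. Take $m$ or $m-1$ observations $(X_s,Y_s)=(V_{sD},Y_s)$, and put*

$$a_s=\frac{e^{-\lambda|x-X_s|^2}}{m\mu(x)}\,1\{X_s\text{ is not close to }x\}.$$

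*Then, very likely,*

$$\Big|\sum a_s-1\Big|+\Big|\sum a_sY_s-\rho\gamma_D^\tau x\Big|\le m^{-c}.$$

PROOF. Since $\rho\le J(\rho)\le2\lambda$, equation (A.2) gives

$$\log a_s\le-L+(1+\eta/2-\nu/2)kJ(\rho)\le-\nu L/8 .$$

We have $Y_s=\gamma_D^\tau X_s+\tilde e_s$, where $\tilde e_s$ is centred normal, independent of $X_s$ and of bounded variance. Under $Q_x$, the response is thus normal with bounded variance and mean $\rho\gamma_D^\tau x=O(\sqrt q)$. By (A.3) and Cauchy–Schwarz, the two sums have means $1+O(m^{-1/2})$ and $\rho\gamma_D^\tau x+O(m^{-1/2})$.

Truncate $Y_s$ at $m^{\nu/64}$. Very likely this changes no term, and it changes the mean by $O(m^{-1})$. The summands are now bounded by $m^{-7\nu/64}$, and their total variance is at most $m^{-3\nu/32}$. Bernstein's inequality with deviation $m^{-\nu/32}$ completes the proof. ∎

**LEMMA A.2.** *Very likely, the following hold uniformly in $(A,D,h)$.*

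(a) $\mathrm{MCCV}\ge\sigma^2+|\gamma_{D^c}|^2-m^{-c}$.

(b) *If $(k,\rho)$ is regular, then*

$$\mathrm{MCCV}=\sigma^2+|\beta_{A^c}|^2+|\beta_A|^2\kappa_k(\rho)^2+1-|\gamma_D|^2g(\rho)+O(m^{-c}).$$

(c) *For fixed $\varepsilon\in(0,\eta]$, if $k\ge\delta L$ and $kJ(\rho)\ge(1+\varepsilon)L$, then $\mathrm{MCCV}\ge\sigma^2+|\beta|^2-o(1)$.*

PROOF. Fix a split. Let $W$ be the $m\times m$ weight matrix on $S^c$, and let $\widehat\kappa=m^{-1}\operatorname{tr}W$. The rows of $W$ are probability vectors, so $\|W\|_F^2\le m$.

Condition on $V$ and $e$. By (A.1),

$$m^{-1}U^\tau(I_m-W)U=(1-\widehat\kappa)I_p+O_*(m^{-1/2}).$$

The vector $m^{-1}U^\tau(I_m-W)(V\gamma+e)$ is centred normal with variance $O_*(m^{-1})$. Centring $U$ contributes a further $O_*(m^{-1/2})$. Hence

$$\widehat\beta_A=(1-\widehat\kappa)\beta_A+O_*(m^{-1/2}).$$

Let $\widehat Y(x)$ be the kernel smoother at $x$, so that $|\widehat Y(x)|\le\max|Y_s|=O_*(1)$. Given the construction sample, the squared validation errors are independent and subexponential with scale $O_*(1)$. Bernstein's inequality shows that their average equals

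$$\sigma^2+|\beta_{A^c}|^2+\widehat\kappa^2|\beta_A|^2+|\gamma_{D^c}|^2+E_x\{\gamma_D^\tau x-\widehat Y(x)\}^2+O_*(m^{-1/2}), \tag{A.4}$$

where $x\sim N(0,I_k)$. This proves (a).

Now let $(k,\rho)$ be regular. Discard three sets of $x$:

- the atypical points, of measure at most $m^{-c}$;
- the points close to a construction point, of measure at most $m^{-1}$ by (A.3);
- the typical points at which the conclusion of Lemma A.1 fails.

The third set has expected measure at most $\exp(-m^c)$, so its measure is very likely at most $m^{-1}$. For the remaining $x$, we have $\widehat Y(x)=\rho\gamma_D^\tau x+O(m^{-c})$. Applying Cauchy–Schwarz on the discarded sets gives

$$E_x\{\gamma_D^\tau x-\widehat Y(x)\}^2=(1-\rho)^2|\gamma_D|^2+O(m^{-c}).$$

Next consider $\widehat\kappa$. By (A.3), the number of construction points close to an earlier one is stochastically dominated by a binomial $(m,1/m)$ variable. The same is true of those close to a later one. Very likely, then, all but $O(m^{1-c})$ construction points are typical and close to no other.

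For these points, Lemma A.1 applied conditionally on $V_{sD}$ gives

$$W(s,s)=\{1+m\mu(V_{sD})\}^{-1}+O(m^{-c}).$$

Hoeffding's inequality now yields, very likely,

$$\widehat\kappa=\kappa_k(\rho)+O(m^{-c}). \tag{A.5}$$

Substituting into (A.4) and averaging over splits proves (b).

Finally, for regular pairs the term $\rho(|X|^2-k)/2$ in (A.2) has variance at most $2L/\delta$. Thus, uniformly over regular pairs,

$$\kappa_k(\rho)\to0\ \text{ if }\ kJ(\rho)\le(1-\varepsilon)L,\qquad\kappa_k(\rho)\to1\ \text{ if }\ kJ(\rho)=(1+\varepsilon)L. \tag{A.6}$$

Since $\widehat\kappa$ increases with $\rho$, part (c) follows from (A.4)–(A.6). ∎

The next lemma gives the change of bandwidth that compensates for one regressor. Put $v_0=J(\rho_\alpha)/J'(\rho_\alpha)$.

**LEMMA A.3.** *Fix $\varepsilon>0$. Along any sequence with $L/k\to\alpha$ and $\rho\to\rho_\alpha$, eventually*

$$\kappa_{k+1}\Big(\rho-\frac{v_0+\varepsilon}k\Big)\le\kappa_k(\rho)+2e^{-\sqrt k},\qquad\kappa_{k-1}\Big(\rho+\frac{v_0-\varepsilon}k\Big)\le\kappa_k(\rho)+2e^{-\sqrt k}.$$

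PROOF. Let $\zeta$ be an independent standard logistic variable. By (A.2),

$$\kappa_k(\rho)=P\{\chi_k^2\ge x_k(\rho)\},\qquad x_k(\rho)=\frac{2L+2\zeta+k\log(1-\rho)}\rho .$$

The event $|\zeta|>\sqrt k$ has probability at most $2e^{-\sqrt k}$. Uniformly off this event, $x_k(\rho)/k\to1$ and $k^{-1}\partial x_k/\partial\rho\to-2J'(\rho_\alpha)/\rho_\alpha$. For fixed $v$, it follows that

$$x_{k\pm1}(\rho\mp v/k)-x_k(\rho)\to\pm\{1+2(v-v_0)J'(\rho_\alpha)/\rho_\alpha\}. \tag{A.7}$$

Let $f_k$ be the $\chi_k^2$ density, and suppose that $x/k\to1$. Then $f_k(x+y)/f_k(x)\to1$ for each fixed $y$. By $\log(1+t)\le t$, this ratio is at most $e^{o(1)|y|}$ for all $y$. For bounded $b$ and standard normal $Z$, dominated convergence gives

$$P(\chi_{k+1}^2\ge x+b)-P(\chi_k^2\ge x)=E\int_{x+b-Z^2}^xf_k(y)\,dy=f_k(x)\{1-b+o(1)\}.$$

For $v=v_0+\varepsilon$, the bracket in (A.7) exceeds 1, which gives the first inequality. For $v=v_0-\varepsilon$, it is below 1. Applying the last display with $k-1$ in place of $k$ gives the second inequality. ∎

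**LEMMA A.4.** *The function $\theta$ decreases strictly from 1 to 0. For $0<u<1$,*

$$G(\alpha)/G(\alpha/u)\ge1-\theta(\alpha)(1-u).$$

*In particular, $\theta(\alpha)\ge1-G(\alpha)$.*

PROOF. Put $a=J(\rho)$ and $\ell(\rho)=-\rho^{-1}\log(1-\rho)\ge1$. Direct calculation gives

$$\theta(a)=\frac{2(1+\ell)(1-\rho)^2}{(2-\rho)^2},\qquad\frac{a^2G'(a)}{G(a)^2}=\frac{(1+\ell)^2(1-\rho)^2}{(2-\rho)^3}.$$

The limits of $\theta$ follow from the first formula. The logarithmic derivatives in $\rho$ of these two expressions are

$$\frac{\ell'}{1+\ell}-\frac2{(1-\rho)(2-\rho)}\qquad\text{and}\qquad\frac{2\ell'}{1+\ell}-\frac{1+\rho}{(1-\rho)(2-\rho)} .$$

Both are negative, because

$$(1-\rho)\ell'=\sum_{i\ge1}\frac{\rho^{i-1}}{i(i+1)}\le\frac{1+\rho}2 .$$

Thus $\theta$ is strictly decreasing.

The derivative of $u\mapsto G(\alpha)/G(\alpha/u)$ is $\{G(\alpha)/\alpha\}\,a^2G'(a)/G(a)^2$, evaluated at $a=\alpha/u$. This increases with $u$, so the function is convex and lies above its tangent at $u=1$. That is the stated inequality. Letting $u\to0$ gives the last claim. ∎

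**LEMMA A.5.** *With probability tending to one, $\mathrm{MCCV}(A,D_*;h)>\mathrm{MCCV}(A_*,D_*;h)$ for all $A\supsetneq A_*$ and all $h$ such that $(d,\rho)$ is regular and $\kappa_d(\rho)\le1/2$.*

PROOF. Fix a split and let $H=A\setminus A_*$. In the construction sample, let $P_0$ project onto the orthogonal complement of the columns of $(1,U_{A_*})$. Let $\Gamma$ be the least squares coefficient matrix of $U_H$ on those columns, and put

$$\xi=(U_H^\tau P_0U_H)^{-1}U_H^\tau P_0\widetilde Y .$$

Enlarging $A_*$ to $A$ changes the prediction at a new observation by

$$\xi^\tau\{U_{tH}-\Gamma^\tau(1,U_{tA_*}^\tau)^\tau\}. \tag{A.8}$$

Let $\psi$ be the resulting change in mean squared prediction error, conditional on the construction sample.

The matrix $U_H$ is standard normal and independent of $(V,e,U_{A_*})$, so $\xi$ and $\Gamma$ are $O_*(m^{-1/2})$. The new $U_{tH}$ is independent of the prediction error under $A_*$. Hence $\psi=O_*(m^{-1})$. By Bernstein's inequality, the change in validation error is $\psi+O_*((mT)^{-1/2})$.

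Given $(V,e,U_{A_*})$, the matrix $\Gamma$ is centred and independent of $P_0U_H$, and hence of $\xi$. The cross term between (A.8) and the old prediction error therefore has mean zero. With $m'=m-|A_*|-1$, rotation invariance and Jensen's inequality give

$$E\psi\ge E|\xi|^2=\frac{E|P_0\widetilde Y|^2}{m'}\,E\operatorname{tr}(U_H^\tau P_0U_H)^{-1}\ge\frac{E|P_0\widetilde Y|^2}{m^2}.$$

Also,

$$E(|P_0\widetilde Y|^2\mid U,V)\ge\sigma^2\|P_0(I_m-W)\|_F^2\ge\frac{\sigma^2}m\{\operatorname{tr}P_0(I_m-W)\}^2 .$$

The trace is at least $m(1-\widehat\kappa)-(p+1)(1+\sqrt m)$. By (A.5), it follows that $E\psi\ge\sigma^2/(10m)$ for large $m$.

Truncate $\psi$ at $m^{\varepsilon-1}$. The effect on its mean is negligible, because inverse Wishart moments show that $E\psi^2$ grows at most polynomially in $m$. Apply Hoeffding's inequality first to the random choice of the $n$ splits, and then to the complete U-statistic over all construction sets. This gives

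$$\mathrm{MCCV}(A,D_*;h)-\mathrm{MCCV}(A_*,D_*;h)=E\psi+O_*\big(m^{-1}\{n^{-1/2}+(m/T)^{1/2}\}\big).$$

By (A3), the remainder is very likely $O(m^{-1-c})$. The grid argument makes the conclusion uniform in $h$. ∎

**PROOF OF THEOREM 2.1.** Write $\theta=\theta(\alpha)$, $\widehat k=|\widehat D|$ and $\widehat\rho=1/(1+\widehat h^2)$. Part (i) is the case $r>\theta$, and part (ii) is the case $r<\theta$.

Take $\delta<1/(2\alpha)$. In case (i), also require $r(1-\delta\alpha)>1-G(\alpha)$, which Lemma A.4 allows. In case (ii), all statements below are made on the event $\{\widehat D=D_*\}$.

*Step 1: locating the minimizer.* Apply Lemma A.2(b) and (A.6) to $(A_*,D_*)$ with $\rho$ slightly below $\rho_\alpha$. This gives

$$\min\mathrm{MCCV}\le\sigma^2+1-G(\alpha)+o_p(1). \tag{A.9}$$

Every $D$ satisfies

$$|\gamma_{D^c}|^2\ge r(1-k/d)_+-o(1). \tag{A.10}$$

In case (i), Lemma A.2(a) therefore excludes $\widehat k<\delta L$. In case (ii) we have $\widehat k=d\ge\delta L$ for large $T$.

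Since $|\beta|^2>(1-\rho_\alpha)^2=1-G(\alpha)$, Lemma A.2(c) gives $\widehat kJ(\widehat\rho)\le\{1+o_p(1)\}L$. The minimizer is thus regular with probability tending to one. Put $\widehat u=\widehat k/d$. Lemma A.2(b), (A.9) and (A.10) yield

$$
\begin{aligned}
G(\alpha)-o_p(1)&\le|\gamma_{\widehat D}|^2g(\widehat\rho)-|\beta_{\widehat A^c}|^2-|\beta_{\widehat A}|^2\kappa_{\widehat k}(\widehat\rho)^2\\
&\le\{1-r(1-\widehat u)_+\}\,G(\alpha/\widehat u)+o_p(1).
\end{aligned}
$$

In case (i), the continuous function $\{1-r(1-u)_+\}G(\alpha/u)$ has its unique maximum at $u=1$ and vanishes at infinity. For $u<1$ this is Lemma A.4, and for $u>1$ it follows because $G$ is strictly increasing. So $\widehat u\to_p1$. In case (ii), $\widehat u=1$ already.

In both cases the display now forces

$$|\gamma_{\widehat D}|^2\to_p1,\qquad\widehat\rho\to_p\rho_\alpha,\qquad\kappa_{\widehat k}(\widehat\rho)\to_p0,$$

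and $\widehat A\supseteq A_*$ outside an event of vanishing probability.

*Step 2: changing one regressor.* Keep $\widehat A$ fixed, and note that $g'(\rho_\alpha)v_0=\theta G(\alpha)$. Lemma A.3 holds along every sequence, so it holds uniformly on shrinking neighbourhoods containing the minimizer. The error in Lemma A.2(b) is $o(1/d)$.

Suppose that we add some $j\in D_*\setminus\widehat D$ and decrease $\widehat\rho$ by $(v_0+\varepsilon)/\widehat k$. By Lemma A.3, the $\kappa^2$ term increases by at most $o(1/d)$. Expanding $g$, we see that MCCV changes by at most

$$d^{-1}\{G(\alpha)(\theta-r)+2\varepsilon+o_p(1)\}. \tag{A.11}$$

Suppose instead that we delete some $j\in\widehat D$ with $d\gamma_j^2$ bounded, and increase $\widehat\rho$ by $(v_0-\varepsilon)/\widehat k$. Then MCCV changes by at most

$$d^{-1}\{G(\alpha)(d\gamma_j^2-\theta)+2\varepsilon+o_p(1)\}. \tag{A.12}$$

Take $\varepsilon$ small. In case (i), (A.11) is negative, so the minimizer omits no relevant regressor. Also, (A.12) is negative when $\gamma_j=0$, so the minimizer includes no irrelevant one. Hence $\widehat D=D_*$ with probability tending to one. Lemma A.5 then gives $\widehat A=A_*$, and the limit of $\widehat h$ follows from that of $\widehat\rho$.

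In case (ii), (A.12) is negative for the weakest regressor in $D_*$. This contradicts minimality, so $P(\widehat D=D_*)\to0$. ∎

**PROOF OF THEOREM 2.2.** Write $X_t=V_{tD}$ and $Y_t=\gamma_D^\tau X_t+\tilde e_t$. The errors $\tilde e_t$ are normal, independent of all the $X_s$, and have variance $s_0^2=\sigma^2+1-|\gamma_D|^2$.

Let $W$ now be the $T\times T$ leave-one-out weight matrix, which has zero diagonal. Put $\rho_1=I^{-1}(a)$, and let $\lambda_1$ be the corresponding value of $\lambda$. Since $\log T=O(k)$, we may restrict attention to the event $\max_t(|X_t|^2+Y_t^2)\le Ck$.

*Step 1: the upper bound.* Fix $\rho\in(0,\rho_1)$ and condition on $X_t=x$. Under $Q_x$, the quantity $|x-X|^2/k$ concentrates exponentially. When $|x|^2/k$ is near 1, its mean is near $\Delta(\rho)=(1-\rho)(2-\rho)$. Moreover, $J(\rho)-\lambda\Delta(\rho)=I(\rho)$.

Choose $\varepsilon>0$ with $I(\rho)+\varepsilon<a$. Outside a set of $x$ of probability $e^{-ck}$,

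$$Q_x\{z/\mu(x)>e^{k(I(\rho)+\varepsilon)}\}\le e^{-ck}.$$

Let $F$ be any function of an observation with $E_{Q_x}F^2\le k^C$. Split the sum

$$\frac1{(T-1)\mu(x)}\sum_{s\ne t}z_sF_s$$

according to whether $z_s/\mu(x)$ exceeds this level. The upper part has expected absolute value at most $e^{-ck}$, by Cauchy–Schwarz. The lower part has variance at most $k^Ce^{k(I(\rho)+\varepsilon)}/(T-1)\le e^{-ck}$. Thus, outside an event of probability $e^{-ck}$,

$$\frac1{(T-1)\mu(x)}\sum_{s\ne t}z_sF_s=E_{Q_x}F+O(e^{-ck}). \tag{A.13}$$

Take $F=1$ and $F=Y$. Since $|(WY)_t|\le\max|Y_s|$, we obtain $E\{(WY)_t-\rho\gamma_D^\tau X_t\}^2\to0$. Hence

$$\mathrm{CV1}(D;h)=s_0^2+(1-\rho)^2|\gamma_D|^2+o_p(1).$$

Letting $\rho\uparrow\rho_1$ proves the upper bound in (i).

*Step 2: no bandwidth improves on the shrinkage factor $\rho_1$.* Fix $t$ and $\varepsilon>0$, and write $x=X_t$, so that $|x|^2/k\to_p1$. Let

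$$B=\{s\ne t:x^\tau X_s>(\rho_1+\varepsilon)k\}.$$

Under $Q_x$, we have $x^\tau X\sim N(\rho|x|^2,(1-\rho)|x|^2)$. For each fixed $\lambda\le\lambda_1$, Markov's inequality gives, with probability tending to one,

$$\sum_{s\in B}z_s\le T\mu(x)e^{-\varepsilon^2k/5}. \tag{A.14}$$

On any finite grid in $(0,\lambda_1)$, (A.13) and (A.14) bound the total weight of $B$ by $2e^{-\varepsilon^2k/5}$. Changing $\lambda$ by $\varepsilon'$ changes each weight by a factor of at most $e^{C\varepsilon'k}$. With a fine enough grid, the weight of $B$ therefore tends to zero uniformly over $\lambda\le\lambda_1$.

For larger $\lambda$, let $R_s=|x-X_s|^2/k$ and $R_0=\min_{s\ne t}R_s$. Applying (A.13) to $F=|x-X|^2/k$ and letting $\rho\uparrow\rho_1$ gives $R_0\le\Delta(\rho_1)+o_p(1)$. At $\lambda_1$, equation (A.2) gives

$$\log\{T\mu(x)\}=-k\lambda_1\Delta(\rho_1)+o_p(k).$$

For every $\lambda\ge\lambda_1$, (A.14) now yields

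$$\sum_{s\in B}W(t,s)\le\sum_{s\in B}e^{-\lambda_1k(R_s-R_0)}\le\exp\{-\varepsilon^2k/5+o_p(k)\}.$$

The inner products $X_t^\tau X_s/k$ are bounded, and the observations are exchangeable. We may therefore average over $t$. With $X$ the $T\times k$ design matrix and $M=X^\tau WX/T$, this gives

$$\sup_h\ \operatorname{tr}M/k\le\rho_1+o_p(1). \tag{A.15}$$

*Step 3: the lower bound.* We have $\lambda k(R_s-R_0)\le-\log W(t,s)$, and the entropy of each row of $W$ is at most $\log T$. Hence

$$\sum_s|\partial W(t,s)/\partial\log\lambda|\le2\log T .$$

So CV1 is Lipschitz in $\log\lambda$ with constant $O(k^2)$. It suffices to work on a grid of $O(k^4)$ bandwidths.

Given $X$, the variables $T^{-1}\tilde e^\tau W\tilde e$ and $T^{-1}\tilde e^\tau WX\gamma_D$ are centred, with variance $O(k/T)$. They are therefore $o_p(1)$ uniformly on the grid.

Put $b=X^\tau W\tilde e/T$. By (A.1), $|W\tilde e|^2\le T\sqrt k$ throughout the grid, with probability tending to one. Also, $\|X\|_{\rm op}^2\le2T$ with probability tending to one, and $\|WX\|_F^2\le CTk$. Consequently,

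$$\|M\|_F\le C\sqrt k,\qquad|b|\le Ck^{1/4}.$$

Rotating all the $X_t$ together changes neither their law nor $W$. We may therefore replace $\gamma_D$ by $|\gamma_D|Z/|Z|$, where $Z\sim N(0,I_k)$ is independent of $(X,\tilde e)$. By (A.1) and the normal tail bound, uniformly on the grid,

$$\gamma_D^\tau M\gamma_D=|\gamma_D|^2\operatorname{tr}M/k+o_p(1),\qquad\gamma_D^\tau b=o_p(1).$$

Let $y=\tilde e+(1-\rho_1)X\gamma_D$. These estimates and (A.15) give

$$T^{-1}y^\tau WY\le\rho_1(1-\rho_1)|\gamma_D|^2+o_p(1).$$

By the law of large numbers, uniformly in $h$,

$$
\begin{aligned}
\mathrm{CV1}(D;h)=T^{-1}|Y-WY|^2&\ge T^{-1}\{2y^\tau(Y-WY)-|y|^2\}\\
&\ge s_0^2+(1-\rho_1)^2|\gamma_D|^2-o_p(1).
\end{aligned}
$$

This proves (i).

For (ii), form $D$ by deleting $\lfloor fd\rfloor$ regressors with $d\gamma_j^2\le r$ from $D_*$, where $f>0$ is small and fixed. Then $|\gamma_D|^2\ge1-rf$, and

$$(1-rf)\,G_1\Big(\frac\alpha{1-f}\Big)=G_1(\alpha)\big[1+f\{\theta_1(\alpha)-r\}+o(f)\big]>G_1(\alpha).$$

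By (i), $D$ has a strictly smaller minimized criterion than $D_*$, with probability tending to one. ∎
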